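# Bicriteria Approximation of Reliable Resource Allocation with a Limited Stock Using Cover Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Stock-constrained Reliable Resource Allocation (SRRA) problem. We are given $k$ facilities with arbitrary reliabilities and must place them at sites of a metric space. A client with reliability requirement (RR) $r$ pays $rc/p$ to use a facility of reliability $p$ at distance $c$. The objective is a monotone norm of the payments, which we assume can be minimized efficiently over a polytope. SRRA contains $k$-median, $k$-means and non-uniform $k$-center. If each facility may be used only once, it admits no constant approximation unless $P=NP$.

We show that three copies of each facility suffice for a constant approximation in expected polynomial time, provided that the RRs are within a polynomial factor of each other. There is no restriction on the number of distinct reliabilities or on their ratios. More precisely, we obtain ratio $O(\epsilon^{-5})$ with the stock enlarged by a factor $2+\epsilon$. Under the same assumption, a factor $1+\epsilon$, and hence two copies, suffices at a runtime overhead of $(2k)^{O_\epsilon((\log\log n)^5)}$. To our knowledge, guarantees of this kind were previously available only for the bottleneck objective. The main tool is a rounding method that splits a fractional placement into integral ones and recombines them along forests.

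Keywords: Reliable Resource Allocation, Non-Uniform $k$-Median, Bicriteria Approximation, Cover Decomposition.

## 1 Introduction

Facilities that provide the same service often differ in quality. In the Reliable Resource Allocation (RRA) problem of (Liao & Shen 2012), a connection from client $j$ to site $i$ costs $c_{ij}$ and contributes a reliability $p_i$ towards the client's RR $r_j$. In the LP-relaxation, a client that relies on site $i$ therefore pays $r_jc_{ij}/p_i$. This is also the expected cost of $r_j$ successful requests when failed requests are repeated. Liao and Shen close their paper with the challenge of carrying reliability over to other classical problems.

We take up this challenge for $k$-median, $k$-means and their relatives. In the Stock-constrained RRA (SRRA) problem, an operator owns $k$ facilities with reliabilities $p_1\ge\dots\ge p_k>0$ and chooses a site $i_g$ for each facility $g$. There are no opening costs, and the $c_{ij}$'s form a metric. The objective is

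$$\text{minimize}\quad \Big\|\Big(\min_{1\le g\le k}\ r_j\,c_{i_gj}/p_g\Big)_{j\in\mathcal C}\Big\|. \tag{1}$$

With equal reliabilities, the norms $\ell_1$, $\ell_2$ and $\ell_\infty$ give $k$-median, the square root of $k$-means, and $k$-center.

Unequal reliabilities cause two difficulties. First, the payments violate the triangle inequality. This already matters in (Liao & Shen 2012), where the proof of Lemma 5 bounds distances to one site using the reliability of another; we do not rely on that lemma. Second, every level of reliability has its own budget, and moving one good facility can change the demand for many poor ones.

**Related Work:** RRA was studied further in (Liao & Shen 2014). For $k$-median, the first constant factor is due to (Charikar et al. 2002), and a recent preprint gives the optimal ratio $1+2/e+\epsilon$ (OpenAI 2026). Matroid median (Krishnaswamy et al. 2011) allows a budget for each type of facility, but all types share one metric.

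The case of (1) with the $\ell_\infty$ norm and equal RRs is the non-uniform $k$-center problem of (Chakrabarty et al. 2016). They proved that it has no constant approximation with the exact stock unless $P=NP$, and gave one that uses a constant number of copies of each facility. Their method reduces the problem to fire containment on trees (Chalermsook & Chuzhoy 2010, Adjiashvili et al. 2017). Blauth et al. (n.d.) reduced the enlargement of the stock to essentially $1+\epsilon$. With the exact stock, a constant factor is known for four distinct radii (Inamdar & Varadarajan 2022).

The tree reduction uses the fact that all clients have the same target payment. Under a sum objective the targets vary, so the radius within which a facility is useful depends on both the facility and the client. We know of no earlier constant bicriteria guarantee for (1) under $\ell_1$ or $\ell_2$ with arbitrary reliabilities.

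**Our Contributions:** We give such a guarantee for every monotone norm that can be minimized efficiently over a polytope. For polynomially bounded $r_{\max}/r_{\min}$ and fixed $\epsilon>0$, the results are as follows, where $n$ counts the sites, clients and facilities.

| Enlargement of the stock | Ratio | Expected runtime |
|---|---|---|
| $2+\epsilon$ (at most three copies) | $O(\epsilon^{-5})$ | polynomial |
| $1+\epsilon$ (at most two copies) | $O(\epsilon^{-5})$ | polynomial $\times\,(2k)^{O_\epsilon((\log\log n)^5)}$ |
| none | $2^n$ is NP-hard | – |

The last row is a direct adaptation of (Chakrabarty et al. 2016). The two algorithms also apply when every facility has its own metric, as long as these metrics are pointwise ordered.

The main new ingredient is Lemma 5. It rounds a fractional placement with $t$ budgets and arbitrary client radii, and exceeds each budget by only a factor $1+O(\epsilon)$ plus a term nearly linear in $t$. Each of its three steps has an ancestor.

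- The decomposition into covers is a metric analogue of Berge's theorem on balanced matrices (Berge 1972). For a single metric, a farthest-colour rule appears in (Ko & Rubenstein 2005).
- The merging of two covers is related to bi-point rounding (Jain & Vazirani 2001, Li & Svensson 2016) and to the merger graph of (Mestre 2008).
- The sampling with repairs is in the spirit of quasi-uniform sampling (Varadarajan 2010).

We also use filtering (Lin & Vitter 1992). The grouping of the stock, its division into bands and the LP-guided enumeration follow the pattern of the fire containment papers above. As a by-product, Section 3 treats a limited stock under the original connection rule of RRA.

## 2 The SRRA Problem

Let $\mathcal F$ be the set of sites and $\mathcal C$ the set of clients, with RRs $r_j>0$, and let $n=|\mathcal F|+|\mathcal C|+k$. Write $d_g=c/p_g$. Our algorithms use only that

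$$d_1\le d_2\le\dots\le d_k\quad\text{are metrics on }\mathcal F\cup\mathcal C. \tag{2}$$

A *placement* is a multiset of pairs (site, facility). Client $j$ pays $r_j$ times the least value of $d_g(i,j)$ over its pairs $(i,g)$. The *cost* of the placement is the norm of the payments.

The norm is monotone, and every unit coordinate vector has norm 1. Hence $\|v\|_\infty\le\|v\|\le\|v\|_1$ for $v\ge0$. We assume a polynomial-time solver that, given a polytope and $B>0$, either fails or returns a point of objective value at most $2B$. It may not fail if the minimum is at most $B$. For the $\ell_q$ norms this is standard convex programming.

**Definition 1.** *A placement is $\sigma$-feasible if, for every $m$, at most $\sigma m$ of its pairs use facilities from $\{1,\dots,m\}$. Let $OPT$ be the optimum of (1). A $(\sigma,\rho)$-approximation is a $\sigma$-feasible placement of cost at most $\rho\cdot OPT$.*

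Sort the pairs of a $\sigma$-feasible placement by facility, and give the $u$-th pair facility $\lceil u/\sigma\rceil$ instead. No pair receives a worse facility, and any $w$ consecutive facilities are now used at most $\lceil\sigma w\rceil$ times in total. In particular, $\lceil\sigma\rceil$ copies of each facility suffice.

Throughout, $1/\epsilon\ge10$ is an integer, and $O_\epsilon$ hides factors that depend only on $\epsilon$. We first group the stock into *classes*. Let

$$K_0=0,\qquad k_\ell=\max(1,\lfloor\epsilon K_{\ell-1}\rfloor),\qquad K_\ell=K_{\ell-1}+k_\ell,$$

and stop at the first $t$ with $K_t\ge k$. Class $\ell$ consists of $k_\ell$ copies of facility $K_{\ell-1}+1$, whose metric we call $\delta_\ell$.

**Lemma 1.** *The grouped instance has optimum $OPT'\le OPT$. A placement with at most $\tau k_\ell$ facilities of each class $\ell$ is $(1+\epsilon)\tau$-feasible. We have $t=O_\epsilon(\log 2k)$. For $\kappa\ge1$, there are $O_\epsilon(\log2\kappa)$ classes with $k_\ell<\kappa$, and their total size is $O_\epsilon(\kappa)$.*

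*Proof.* Grouping only improves and adds facilities. The second claim follows from $K_\ell\le(1+\epsilon)(K_{\ell-1}+1)$. For the others, note that $K_\ell\ge(1+\epsilon/2)K_{\ell-1}$, and that $k_\ell<\kappa$ implies $K_{\ell-1}<2\kappa/\epsilon$. □

An *option* is a pair $e=(i,\ell)$ of a site and a class. We write $d(e,v)=\delta_\ell(i,v)$, and say that $e$ is *within $a$ of $v$* if $d(e,v)\le a$. The grouped instance has the following relaxation.

$$\begin{array}{ll}\text{minimize}&\|(r_jC_j)_{j\in\mathcal C}\|,\quad\text{where } C_j=\sum_e d(e,j)\,x_{ej}\\ \text{subject to}&\forall j:\ \sum_e x_{ej}=1\\ &\forall e,j:\ 0\le x_{ej}\le y_e\\ &\forall \ell:\ \sum_{i\in\mathcal F}y_{(i,\ell)}\le k_\ell\end{array}\tag{3}$$

### 2.1 The Rounding Algorithms

An *atom* is a copy of an option. For a set $X$ of atoms, $X_\ell$ denotes its atoms of class $\ell$, and $d(X,v)=\min_{e\in X}d(e,v)$, with $d(\emptyset,v)=\infty$. We order the atoms by class, best class first, and break ties in a fixed way.

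For atoms $f$ and $e$, let $d(f,e)$ be the distance from $f$ to the site of $e$ in the metric of $f$. By (2), the triangle inequality survives in one direction:

$$f\text{ precedes }e\ \Longrightarrow\ |d(f,v)-d(f,e)|\le d(e,v)\quad\text{for every point }v. \tag{4}$$

The first algorithm splits an $M$-fold cover into $M$ covers.

---

**Algorithm 1** Decomposition

**Input**: a set $X$ of atoms and an integer $M$.
**Output**: a partition of $X$ into colours $X^1,\dots,X^M$.

Start with empty colours and scan the atoms in order. Add each atom $e$ to a colour $X^u$ for which $d(X^u,e)$ is currently largest.

---

**Lemma 2.** *If $M$ atoms of $X$ are within $a$ of $v$, then $d(X^u,v)\le3a$ for every colour $u$.*

*Proof.* If the $M$ atoms have distinct colours, we are done. Otherwise two of them share a colour, say $f$ and a later atom $e$. By (4), $d(f,e)\le2a$. Since $e$ joined a farthest colour, every colour already had an atom $f'$ with $d(f',e)\le2a$. By (4) again, $d(f',v)\le3a$. □

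The colours use the right number of facilities on average, but each of them may overuse some class. The second algorithm turns two covers into one whose usage is close to their average in all classes at once.

---

**Algorithm 2** Merging

**Input**: disjoint sets $X,Y$ of atoms and $\gamma\in(0,1)$.
**Output**: a set $Z\subseteq X\cup Y$.
**Initialization**: $m_\ell=|X_\ell|+|Y_\ell|$ and $\beta=\gamma^2/(2\ln2t)$. An atom of class $\ell$ has weight $1/m_\ell$.

1. For each atom $e$, consider the atoms $f$ of the other set that precede $e$. If there are any, make one with least $d(f,e)$ the parent of $e$. This defines a forest.
2. Scan the forest from the leaves up. Delete a vertex whenever the subtree still attached to it, including itself, has weight above $\beta$.
3. Put all deleted vertices in $Z$. From each remaining component, add either all its $X$-atoms or all its $Y$-atoms, by an independent fair coin.
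4. Redo Step 3 until $|Z_\ell|\le(1+\gamma)m_\ell/2+t/\beta$ for all $\ell$.

---

**Lemma 3.** *Algorithm 2 executes Step 3 at most twice in expectation, and $d(Z,v)\le3\max(d(X,v),d(Y,v))$ for every $v$.*

*Proof.* The total weight is at most $t$, and each deletion detaches weight above $\beta$. So at most $t/\beta$ vertices are deleted. Every remaining component has weight at most $\beta$, and therefore at most $\beta m_\ell$ atoms of class $\ell$.

The components contribute independently to $|Z_\ell|$. Their total mean is at most $m_\ell/2$, and the squares of their ranges sum to at most $\beta m_\ell^2$. By Hoeffding's inequality, class $\ell$ fails the test with probability at most $\exp(-\gamma^2/(2\beta))=1/(2t)$. The first claim follows.

Now suppose that each of $X$ and $Y$ has an atom within $a$ of $v$. Call the earlier one $f$ and the later one $e$. Then $e$ has a parent $f'$, and $d(f',e)\le d(f,e)\le2a$. Hence $d(f',v)\le3a$ by (4). Every edge of the forest joins $X$ to $Y$, so $Z$ is a vertex cover and contains $e$ or $f'$. □

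Each level of merging triples the distances, so we can afford only a constant number of colours. A fractional solution may need many more. The third algorithm samples down to a constant number, and leaves a much lighter fractional solution for the clients that it misses.

Let $M$ be the least power of two with $M\ge3\epsilon^{-2}\ln(2/\epsilon^2)$, and let $\rho_0=9M^{\log_23}=O(\epsilon^{-4})$.

---

**Algorithm 3** One Rounding Pass

**Input**: a set $X$ of atoms and a multiple $D\ge2M$ of $1/\epsilon$.
**Output**: a set $W$ of atoms to open and a residual set $X'\subseteq X$.
**Initialization**: $E=\emptyset$ and $\eta=\epsilon^4/(2\ln4t)$.

1. For each atom $e$ with at least $(1-\epsilon)D$ predecessors, let $U(e)$ consist of the $(1-\epsilon)D$ predecessors $f$ with least $d(f,e)$. Call $e$ *live* if $U(e)$ is defined and disjoint from $E$.
2. While some atom $f$ lies in $U(e)$ for more than $\eta|X_\ell|$ live atoms $e$ of some class $\ell$, add $f$ to $E$.
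3. Form $S$ by sampling every atom independently with probability $(1+3\epsilon)M/D$. Let $X'$ be the set of live atoms $e$ with $|U(e)\cap S|<M$. Redo this step until, for all $\ell$,
$$|X'_\ell|\le\epsilon^2|X_\ell|\quad\text{and}\quad|S_\ell|\le(1+\epsilon)\Big(\frac{(1+3\epsilon)M|X_\ell|}{D}+\frac{\ln4t}{\epsilon}\Big).$$
4. Split $S$ into $M$ colours by Algorithm 1. Merge them along a complete binary tree by Algorithm 2 with $\gamma=\epsilon/\log_2M$, obtaining $Z$. Set $W=Z\cup E$.

---

The analysis uses the following bound of (Gavinsky et al. 2015). Suppose that $N$ indicators are functions of independent random variables, that each variable affects at most $q$ of them, and that their average expectation is $\bar p$. Then their sum is at least $(\bar p+\theta)N$ with probability at most $\exp(-2\theta^2N/q)$.

**Lemma 4.** *Algorithm 3 runs in expected polynomial time, and*
$$|W_\ell|\le(1+O(\epsilon))\,|X_\ell|/D+O_\epsilon(t\log2t)\quad\text{for all }\ell.$$
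*If $D$ atoms of $X$ are within $a$ of $v$, then either $d(W,v)\le\rho_0a$, or $\epsilon D$ atoms of $X'$ are within $a$ of $v$.*

*Proof.* Each addition to $E$ makes more than an $\eta$ fraction of some class cease to be live. So $|E|\le t/\eta$.

For a live atom $e$, the variable $|U(e)\cap S|$ has mean $(1-\epsilon)(1+3\epsilon)M\ge(1+\epsilon)M$. The Chernoff bound gives
$$\Pr[e\in X']\le\exp(-\epsilon^2M/3)\le\epsilon^2/2.$$
After Step 2, each sampling decision affects at most $\eta|X_\ell|$ of the events $e\in X'$ with $e\in X_\ell$. If $\eta|X_\ell|<1$, the class has no live atom. Otherwise, the quoted bound with $\theta=\epsilon^2/2$ shows that the first test fails for class $\ell$ with probability at most $\exp(-\epsilon^4/(2\eta))=1/(4t)$.

Let $\mu$ be the mean of $|S_\ell|$. Markov's inequality for $(1+\epsilon)^{|S_\ell|}$ gives
$$\Pr[\,|S_\ell|\ge s\,]\le\exp\big(\epsilon\mu-\epsilon s/(1+\epsilon)\big).$$
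So the second test also fails with probability at most $1/(4t)$, and each attempt at Step 3 succeeds with probability at least $1/2$.

There are $\log_2M$ levels of merging. The test in Algorithm 2 therefore yields
$$|Z_\ell|\le(1+\gamma)^{\log_2M}\big(|S_\ell|/M+O_\epsilon(t\log2t)\big).$$
The leading factor is at most $\exp(\epsilon)$, and the bound on $|W_\ell|$ follows.

Finally, take $D$ atoms within $a$ of $v$, and let $e$ be among the last $\epsilon D$ of them. By (4), each of the first $(1-\epsilon)D$ is within $2a$ of $e$. Thus $U(e)$ is defined, and all its atoms are within $2a$ of $e$ and hence within $3a$ of $v$.

If all these $\epsilon D$ atoms $e$ belong to $X'$, we are done. Otherwise one of their sets $U(e)$ meets $E$ or contains $M$ atoms of $S$. In the first case $d(E,v)\le3a$. In the second, every colour is within $9a$ of $v$ by Lemma 2, and $d(Z,v)\le\rho_0a$ by Lemma 3. □

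The residual atoms are still within the original radius $a$. We can therefore repeat the pass without compounding the loss in distance.

**Lemma 5.** *There is an increasing function $A(t)=O_\epsilon(t\log^22t)$, with $A\ge1$, that has the following property. Let $y\ge0$ be supported on at most $t$ classes, with mass at most $b_\ell=n^{O(1)}$ in class $\ell$. In expected polynomial time we can open at most $(1+O(\epsilon))b_\ell+A(t)$ facilities of each of these classes, so that every client $j$ with $y$-mass at least 1 within $a_j$ has an open facility within $\rho_0a_j$.*

*Proof.* Let $R=O(\log2t)$ be the least integer with $\epsilon^R\le\epsilon/t$, and let $D_u=2Mn\,\epsilon^{u-R}$ for $0\le u\le R$. Form $X^{(0)}$ from $\lceil D_0y_e\rceil$ atoms of every option $e$. This set has polynomial size, and $|X^{(0)}_\ell|\le D_0(b_\ell+1)$.

For $u=0,\dots,R-1$, run Algorithm 3 on $(X^{(u)},D_u)$, open $W$, and let $X^{(u+1)}$ be the residual set. By induction,
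$$|X^{(u)}_\ell|/D_u\le\epsilon^u(b_\ell+1).$$
Also by induction, each client $j$ in the statement either is already served within $\rho_0a_j$, or has $D_u$ atoms of $X^{(u)}$ within $a_j$. Summing the bounds of Lemma 4, the passes open at most $(1+O(\epsilon))(b_\ell+1)+O_\epsilon(Rt\log2t)$ facilities of class $\ell$.

Now split $X^{(R)}$ into $D_R$ colours by Algorithm 1. Every colour serves each remaining client $j$ within $3a_j$. The average of $\sum_\ell|Y_\ell|/(b_\ell+1)$ over the colours $Y$ is at most $t\epsilon^R\le\epsilon$. Open a colour that minimizes this sum. It adds at most $\epsilon(b_\ell+1)$ facilities of class $\ell$. □

### 2.2 The Enumeration and the Bi-Factor Analysis

The additive term in Lemma 5 is harmless for large classes. Small classes must be placed without it. We do this by solving (3) several times, and forbidding after each solution some options that a fixed optimal placement does not use.

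Let $H$ be a nonempty set of classes with total size $K$, and let $T=|H|/\epsilon$. Given $B>0$, define
$$L=\Big\lceil\log_2\frac{12\,n\,r_{\max}}{\epsilon\,r_{\min}}\Big\rceil,\qquad G=\{0\}\cup\Big\{\frac{2^uB}{n\,r_{\max}}:0\le u\le L\Big\}.$$

---

**Algorithm 4** Guided Enumeration

**Input**: the grouped instance, $H$ and $B$.
**Output**: a placement of the classes in $H$, radii $a_j$ and a vector $\bar y$.
**Initialization**: no option is forbidden.

1. For $s=1,\dots,T$, find a solution $(x^s,y^s)$ of (3) that has value at most $2B$ and uses no forbidden option. Then, for each $\ell\in H$:
   - (a) Give each client the smallest $\delta_\ell$-ball around it whose sites carry $y^s$-mass at least $1/T$ in class $\ell$, if one exists. Scan these balls by increasing radius, and keep each ball that shares no site with a kept ball. Let $P^s_\ell$ be the set of centers of the kept balls.
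   - (b) For each $v\in P^s_\ell$, guess $g_v\in G$ and forbid all options $(i,\ell)$ with $\delta_\ell(i,v)<g_v$.
2. For each $\ell\in H$, guess at most $k_\ell$ points of $P_\ell=\bigcup_sP^s_\ell$. Place a facility of class $\ell$ at a $\delta_\ell$-nearest site to each of them.
3. Let $(\bar x,\bar y)$ be the average of the $T$ solutions, with connection costs $\bar C_j$. Set $a_j=\bar C_j/\epsilon+B/(nr_j)$.
4. The run *succeeds* if every client $j$ has either a placed facility within $20a_j$, or $\bar y$-mass at least $1-3\epsilon$ within $a_j$ in the classes outside $H$.

---

**Remark 1.** *All sequences of guesses are tried. A run is abandoned if the solver fails in Step 1.*

**Lemma 6.** *There are at most $(2L+4)^{KT^2}$ runs. Every successful run satisfies $\|(r_ja_j)_j\|\le3B/\epsilon$. If $B\ge OPT'$, some run succeeds.*

*Proof.* The kept balls are disjoint, so $|P^s_\ell|\le k_\ell T$. There are thus at most $KT^2$ centers in a run. Each has $L+2$ choices in Step 1(b) and two in Step 2.

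By convexity, $\|(r_j\bar C_j)_j\|\le2B$. Hence $\|(r_ja_j)_j\|\le2B/\epsilon+B\le3B/\epsilon$. In particular,
$$\frac{B}{n\,r_{\max}}\le a_j\le\frac{3B}{\epsilon\,r_{\min}},$$
so $G$ contains a value in $(3a_j,6a_j]$.

Suppose that $B\ge OPT'$. Fix an optimal placement of the grouped instance that uses the whole stock, and let $O_\ell$ be its sites of class $\ell$. Consider the run with the following guesses.

- In Step 1(b), $g_v$ is the largest member of $G$ that is at most $\delta_\ell(v,O_\ell)$.
- In Step 2, we choose for each $o\in O_\ell$ a nearest point of $P_\ell$, if $P_\ell$ is nonempty.

No option of the optimal placement is ever forbidden, so the solver never fails.

Let $v\in P_\ell$, let $o\in O_\ell$ be nearest to $v$, and let $v'$ be the point chosen for $o$. Then $\delta_\ell(o,v')\le\delta_\ell(o,v)$, and the site chosen for $v'$ is at least as close to $v'$ as $o$ is. Therefore
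$$\text{every }v\in P_\ell\text{ has a placed facility within }3\,\delta_\ell(v,O_\ell). \tag{5}$$

Fix a client $j$. Call $(s,\ell)$ *heavy* if $y^s$ has mass at least $1/T$ in class $\ell$ within $a_j$ of $j$.

Suppose first that $(s,\ell)$ and $(s',\ell)$ are both heavy, with $s<s'$ and $\ell\in H$. By Step 1(a), some $v\in P^s_\ell$ has $\delta_\ell(j,v)\le2a_j$. The solution $y^{s'}$ uses an option of class $\ell$ within $a_j$ of $j$, and thus within $3a_j$ of $v$. That option is not forbidden, so $g_v\le3a_j$. Since $G$ meets $(3a_j,6a_j]$, we get $\delta_\ell(v,O_\ell)<6a_j$. By (5), $j$ has a placed facility within $2a_j+18a_j$.

Otherwise, each $\ell\in H$ is heavy for at most one $s$. Recall that $x^s_{ej}\le y^s_e$ and $\sum_ex^s_{ej}=1$. The options of class $\ell$ within $a_j$ of $j$ therefore carry at most $2/T$ of $j$'s assignment in $\bar x$. Summed over $H$, this is at most $2\epsilon$. By Markov's inequality, the options farther than $a_j$ carry at most $\epsilon$. The remaining $1-3\epsilon$ is within $a_j$ and outside $H$, and $\bar y_e\ge\bar x_{ej}$. □

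It remains to choose $B$. Suppose that $OPT'>0$. Then $OPT'$ lies between the largest payment in an optimal placement and $n$ times that payment. So one of the polynomially many positive numbers $2^ur_j\delta_\ell(i,j)$, with $0\le u\le\lceil\log_2n\rceil$, lies in $[OPT',2\,OPT']$.

To cover the case $OPT'=0$, we add one candidate so small that $3\rho_0B/\epsilon$ is below every positive payment. We take a successful run for the least candidate $B$ that has one. Note that $\rho_0\ge20$.

**Corollary 1.** *For this run, every placement that serves each client $j$ within $\rho_0a_j$ has cost $O(\epsilon^{-5})\cdot OPT$.*

We can now state the main results. Both hold for every monotone norm with a solver as above, and for all metrics that satisfy (2). Randomness affects the runtime but not the guarantees.

**Theorem 1.** *For every fixed $\epsilon>0$, a $(2+\epsilon,\,O(\epsilon^{-5}))$-approximation for SRRA can be computed in expected polynomial time when $r_{\max}/r_{\min}\le n^{O(1)}$. In particular, three copies of each facility then give a constant ratio.*

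*Proof.* Call a class *large* if $k_\ell\ge A(t)/\epsilon$. By Lemma 1, the number of other classes is $t_1=O_\epsilon(\log2t)=O_\epsilon(\log\log n)$. Among these, call a class *medium* if $k_\ell\ge A(t_1)/\epsilon$, and let $H$ consist of the rest. The set $H$ contains class 1.

By Lemma 1,
$$KT^2=O_\epsilon(t_1\log^42t_1)=O_\epsilon((\log\log n)^2).$$
Since $L=O_\epsilon(\log n)$, Algorithm 4 has $n^{o(1)}$ runs for each $B$.

Take the run of Corollary 1. A client that is not served within $20a_j$ has $\bar y$-mass at least $(1-3\epsilon)/2$ within $a_j$, either in the large classes or in the medium classes. Apply Lemma 5 to $2\bar y/(1-3\epsilon)$, once on each of these two bands. Every client is then served within $\rho_0a_j$.

The additive term is at most $A(t)$ in the large band and at most $A(t_1)$ in the medium band. In both cases it is at most $\epsilon k_\ell$. Every class is therefore used at most $(2+O(\epsilon))k_\ell$ times. Lemma 1 and Corollary 1 complete the proof, after dividing $\epsilon$ by a constant. □

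**Theorem 2.** *For every fixed $\epsilon>0$ and arbitrary RRs, a $(1+\epsilon,\,O(\epsilon^{-5}))$-approximation for SRRA can be computed in expected quasi-polynomial time. When $r_{\max}/r_{\min}\le n^{O(1)}$, the expected runtime is a polynomial times $(2k)^{O_\epsilon((\log\log n)^5)}$.*

*Proof.* Let $H$ consist of all classes that are not large. Take the run of Corollary 1, and apply Lemma 5 once, to $\bar y/(1-3\epsilon)$ on the large classes. Every client is served within $\rho_0a_j$, and every class is used at most $(1+O(\epsilon))k_\ell$ times. The guarantee follows as before.

By Lemma 1,
$$KT^2=O_\epsilon(t\log^42t)=O_\epsilon\big(\log(2k)\,(\log\log n)^4\big).$$
The number $L$ is always polynomial in the input length, and it is $O_\epsilon(\log n)$ under the stated assumption. Lemma 6 gives both runtimes. □

Some enlargement of the stock is necessary. The following is the reduction of (Chakrabarty et al. 2016), with a gap large enough for every norm.

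**Theorem 3.** *It is NP-hard to compute a $(1,2^n)$-approximation for SRRA, even when all RRs equal 1.*

*Proof.* Consider a rooted tree whose leaves all have depth $k$. It is NP-hard to decide whether one can choose one vertex at each depth $1,\dots,k$ so as to meet every root-leaf path (Finbow et al. 2007, King & MacGillivray 2010; see Chakrabarty et al. 2016).

Put a site and a client at each leaf, and let $\Lambda=n2^n+1$. Distinct leaves whose lowest common ancestor has depth $u$ are at distance $\Lambda^{-u}$. Let $p_g=\Lambda^{-g}$.

If facility $g$ is placed at a leaf, the clients below that leaf's ancestor of depth $g$ pay at most 1 to use it. All other clients pay at least $\Lambda$. Hence $OPT\le n$ in a yes-instance, and $OPT\ge\Lambda$ in a no-instance. □

## 3 Discussions

Condition (2) allows more than reliabilities. For example, suppose that client $j$ may use only facilities $1,\dots,m_j$, as in priority $k$-median (Kumar & Sabharwal 2007). For each $g>m_j$, add a large constant to all $d_g$-distances between $j$ and other points. The metrics remain ordered, so Theorems 1 and 2 cover priorities and reliabilities together.

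In SRRA a client may repeat its requests to one facility. Under the original rule of RRA, it must instead connect to distinct facilities whose reliabilities sum to at least $r_j$, paying $c_{ij}$ for each. If a larger constant enlargement is acceptable, this version has a direct solution.

**Theorem 4.** *Under the original rule, with arbitrary reliabilities and RRs and no opening costs, every feasible instance has a polynomial-time $(48,96)$-approximation for the total connection cost.*

*Proof.* We use a standard bundling step. Given masses $z$ on the sites, scan the balls around clients by increasing radius $R$. While fewer than $\lfloor z(\text{ball})\rfloor$ chosen points lie within $3R$ of the client, choose a site in the ball and let it claim one unclaimed unit of mass there. Such a unit exists, because every earlier point that claimed mass in this ball lies within $3R$ of the client. We call the resulting multiset a *net* of $z$. It has at most $\sum_iz_i$ points.

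Let every facility be its own class of size 1. Solve (3) with objective $\sum_jC_j$, where now $C_j=\sum_{e=(i,g)}c_{ij}x_{ej}$, and with the first constraint replaced by $\sum_e\min(p_e,r_j)\,x_{ej}\ge r_j$. This LP is a relaxation. We open two families of nets.

- For each $u\ge0$ with $2^u\le k$, take a net of $4y$ restricted to the facilities $g<2^{u+1}$, and place facility $2^u$ at its points. Together these nets are 16-feasible.
- For each group of facilities with $p_g\in(2^{-w-1},2^{-w}]$, take a net of $32y$ restricted to the group, and fill it using at most 32 copies of each member.

Suppose that client $j$ has $x$-mass at least $1/2$ on facilities with $p_g\ge r_j$. Then at least $1/4$ of this mass lies within distance $4C_j$. Take the largest $u$ with $p_{2^u}\ge r_j$. The net for this $u$ satisfies $j$ at cost at most $12C_j$.

Otherwise $\sum_{e:\,p_e<r_j}p_ex_{ej}\ge r_j/2$. Let $\xi_w$ be the $x$-mass of these options in group $w$, and connect $j$ to the $\lfloor16\xi_w\rfloor$ nearest points of that group's net. The total reliability is at least
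$$\sum_{w:\,2^{-w-1}<r_j}(16\xi_w-1)\,2^{-w-1}\ \ge\ 4r_j-2r_j\ \ge\ r_j.$$
For $1\le m\le\lfloor16\xi_w\rfloor$, let $R_m$ be the least radius around $j$ that contains $m/32$ of the mass counted in $\xi_w$. The $m$-th connection costs at most $3R_m$. The next $1/32$ of that mass exists and lies at distance at least $R_m$. Summing over $m$ and $w$, the client pays at most $96C_j$. □

Several questions remain open. We have not obtained the factor $1+\epsilon$ in polynomial time for every $k$; with polynomially bounded RRs, Theorem 2 gives it for $k\le n^{1/(\log\log n)^5}$. We also do not know whether the assumption on the RRs can be removed from Theorem 1. Finally, our constants are large, and it is open whether the ratio can be made independent of $\epsilon$. The dependence on $\epsilon$ comes from the filtering and from the $\log_2M$ levels of merging.

## References

Adjiashvili, D., Baggio, A. & Zenklusen, R. (2017), Firefighting on trees beyond integrality gaps, *in* 'SODA'.

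Berge, C. (1972), 'Balanced matrices', *Mathematical Programming* **2**, 19–31.

Blauth, J., Nöbel, C. & Zenklusen, R. (n.d.), Toward optimal approximations for resource-minimization for fire containment on trees and non-uniform k-center. Preprint.

Chakrabarty, D., Goyal, P. & Krishnaswamy, R. (2016), The non-uniform k-center problem, *in* 'ICALP'. arXiv:1605.03692.

Chalermsook, P. & Chuzhoy, J. (2010), Resource minimization for fire containment, *in* 'SODA'.

Charikar, M., Guha, S., Tardos, É. & Shmoys, D. B. (2002), 'A constant-factor approximation algorithm for the k-median problem', *J. Comput. Syst. Sci.* **65**(1), 129–149.

Finbow, S., King, A., MacGillivray, G. & Rizzi, R. (2007), 'The firefighter problem for graphs of maximum degree three', *Discrete Mathematics* **307**(16), 2094–2105.

Gavinsky, D., Lovett, S., Saks, M. & Srinivasan, S. (2015), 'A tail bound for read-k families of functions', *Random Structures & Algorithms* **47**(1), 99–108.

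Inamdar, T. & Varadarajan, K. (2022), Non-uniform k-center and greedy clustering, *in* 'SWAT'.

Jain, K. & Vazirani, V. V. (2001), 'Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation', *Journal of the ACM* **48**(2), 274–296.

King, A. & MacGillivray, G. (2010), 'The firefighter problem for cubic graphs', *Discrete Mathematics* **310**(3), 614–621.

Ko, B.-J. & Rubenstein, D. (2005), 'Distributed self-stabilizing placement of replicated resources in emerging networks', *IEEE/ACM Trans. Networking* **13**(3), 476–487.

Krishnaswamy, R., Kumar, A., Nagarajan, V., Sabharwal, Y. & Saha, B. (2011), The matroid median problem, *in* 'SODA'.

Kumar, A. & Sabharwal, Y. (2007), The priority k-median problem, *in* 'FSTTCS'.

Li, S. & Svensson, O. (2016), 'Approximating k-median via pseudo-approximation', *SIAM J. Comput.* **45**(2), 530–547.

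Liao, K. & Shen, H. (2012), Approximating the reliable resource allocation problem using inverse dual fitting, *in* 'CATS', CRPIT Vol. 128.

Liao, K. & Shen, H. (2014), 'LP-based approximation algorithms for reliable resource allocation', *The Computer Journal* **57**(1), 154–164.

Lin, J.-H. & Vitter, J. S. (1992), ε-approximations with minimum packing constraint violation, *in* 'STOC', pp. 771–782.

Mestre, J. (2008), Lagrangian relaxation and partial cover, *in* 'STACS'.

OpenAI (2026), The approximation threshold for metric k-median. Preprint, github.com/openai/math.

Varadarajan, K. (2010), Weighted geometric set cover via quasi-uniform sampling, *in* 'STOC'.
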